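# ON INTELLIGENT ROBOTS THAT SEE ONLY THEIR OWN MISS

Claude

*Autonomous unpublished manuscript*

Yakubovich ⁽¹⁾ distinguishes two properties of a system. It is *adaptive* when its control law is revised in the light of experience. It is *intelligent* in a class of problems when, in each of them, it eventually meets its target condition without fail. An intelligent "simplest robot" must also stop revising its tactic at some moment. Such robots are constructed in ⁽¹⁾ on the assumption that an ideal control exists (condition (II)), which is described there as roughly equivalent to solvability. What can a simplest robot do without an ideal control, and must it be adaptive to do it?

We answer both questions for an eye–hand robot that sees only the difference between hand and target, and must keep it small at every moment from some time on. Once its tactic has settled, this robot has no record of where it put its hand. It can nevertheless follow every bounded motion with $r$ bounded derivatives. For a small time step $\theta$ the best accuracy has the exact order $\theta^{h_r}$, where $h_1=1/3$, $h_2=5/9$, $h_3=13/18$, and $h_r\sim\ln r$. We also find the exact order for bounded targets that approximately obey a known linear recurrence with simple roots on the unit circle. In both cases the best order is attained by a fixed discontinuous function of the current miss, and no tactic that eventually settles can improve it.

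The usual solutions of such problems put a dynamic model of the signal in the controller ⁽²⁾, or at least a record of the preceding step ⁽³⁾. Signalling through the plant goes back to Witsenhausen ⁽⁴⁾; for memoryless and multistage versions with Gaussian noise, see ⁽⁵,⁶⁾. Memoryless robots that store data in exactly observed positions occur in ⁽⁷⁾. In our problem every digit that the robot writes is masked by the unknown position of the target. We remove the mask by forming finite differences modulo 1, a device used for signal recovery in ⁽⁸⁾. The lower bounds use the locking argument of ⁽⁹⁾ and an entropy inequality of Han's type ⁽¹⁰⁾. We know of no earlier static law with vanishing error for this problem.

**1°.** Let $t=0,1,2,\dots$, and let $|\cdot|$ be the maximum norm in $R^k$. The hand $z_t\in R^k$, the target $s_t\in R^k$, the sensor $\sigma_t$ and the tactic $\tau_t$ are related by

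$$\sigma_t=z_t-s_t,\qquad z_{t+1}=u(\sigma_t,\tau_t),\qquad \tau_{t+1}=T(\sigma_t,\sigma_{t+1},\tau_t).\tag{1}$$

For $k=2$ this is the eye–hand robot of ⁽¹⁾ in Cartesian controls, with a sufficiently long arm and with the eye moved to the hand. The designer chooses the set $\{\tau\}$, the element $\tau_0$ and the maps $u,T$, with no restriction on size or regularity. The variable parameters are $z_0\in R^k$ and the trajectory $(s_t)$, which ranges over a given class.

The robot is **intelligent with accuracy $\varepsilon$** if, for all values of these parameters, there is a $t_0$ such that $|\sigma_t|<\varepsilon$ and $\tau_t=\tau_{t_0}$ for $t\ge t_0$. Thus the target condition is always active. (The examples in ⁽¹⁾ release the robot for one step after each catch. Our lower bounds are not claimed under that rule.)

An ideal control would have to succeed from every state, given the sensor and the parameters. None exists if some trajectory has $|s_{t+1}-s_{t'+1}|\ge2\varepsilon$, since the states $z_t=s_t$ and $z_{t'}=s_{t'}$ both give $\sigma=0$.

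A **reflex** of accuracy $\varepsilon$ with bound $C$ is a function $u:R^k\to R^k$, $|u|\le C$, such that for every $\sigma_0$ and every trajectory of the class the solution of

$$\sigma_{t+1}=u(\sigma_t)-s_{t+1}\tag{2}$$

violates $|\sigma_t|<\varepsilon$ at most $C$ times. A reflex is an intelligent robot with a single tactic, so it is not adaptive.

**2°. The smooth target.** Let $r\ge1$ be an integer and $\Delta s_t=s_{t+1}-s_t$. The class $\mathfrak M_r(\theta)$ is defined by

$$|\Delta^js_t|\le\theta^j,\qquad j=0,\dots,r.$$

It contains the samples, at step $\theta$, of every function whose derivatives of orders $0,\dots,r$ are bounded by 1. Let $h_r\in(0,r)$ be the unique root of

$$h=\int_h^r\frac{dx}{\lceil x\rceil+1}.\tag{3}$$

**Theorem 1.** *There are positive $c,C,\theta_0$, depending only on $r$ and $k$, such that for $0<\theta\le\theta_0$ the class $\mathfrak M_r(\theta)$ admits a reflex of accuracy $C\theta^{h_r}$ with bound $C$, and admits no intelligent robot of accuracy $c\theta^{h_r}$.*

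The right side of (3) lies between $\ln\frac{r+2}{h+2}$ and $\ln\frac{r+1}{h+1}$, so $h_r=\ln r-\ln\ln r+o(1)$. A tactic allowed to change forever could store the last $r$ positions of the target and extrapolate with error at most $\theta^r$. The requirement that the tactic settle therefore lowers the exponent from $r$ to about $\ln r$.

The reflex also applies to the sampled plant $\dot x=v+w$ with a bounded Lipschitz disturbance $w$. Put $\sigma=x/\theta$ and hold $v=u(\sigma_t)-\sigma_t$ over each step. After rescaling, this static law eventually gives $x=O(\theta^{4/3})$ at the sampling moments. The familiar accuracy of static laws is $O(\theta)$, and the $O(\theta^2)$ law of ⁽³⁾ uses memory.

**3°. The oscillating target.** Let $p(\zeta)=\sum_{i=0}^dp_i\zeta^i$ be a real monic polynomial of degree $d\ge1$ with all roots on the unit circle. The class $\mathfrak N_p(\eta)$ is defined by

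$$|s_t|\le1,\qquad\Big|\sum_{i=0}^dp_is_{t+i}\Big|\le\eta .$$

Let $\ell(p)$ be the least $\ell$ such that $p$ divides a real polynomial $a_1+a_2\zeta+\dots+a_\ell\zeta^{\ell-1}$ with **every** $a_i\ne0$. A generic combination of $p,\zeta p,\dots,\zeta^{d-1}p$ has $2d$ nonzero coefficients, so $d+1\le\ell(p)\le2d$.

**Theorem 2.** *Let the roots of $p$ be simple, and let $\ell=\ell(p)$. There are positive $c,C,\bar\eta$, depending only on $p$ and $k$, such that for $0<\eta\le\bar\eta$ the class $\mathfrak N_p(\eta)$ admits a reflex of accuracy $C\eta^{1/(\ell+1)}$ with bound $C$, and admits no intelligent robot of accuracy $c\eta^{1/(\ell+1)}$.*

The exponent is not determined by the order of the recurrence. For a sinusoid of frequency $\omega\in(0,\pi)$ we have $p=\zeta^2-2\zeta\cos\omega+1$. The exponent is then $1/4$, except at $\omega=\pi/2$, where it is $1/5$. For $p=\zeta^d-1$, every multiple of degree below $2d-1$ lacks the term $\zeta^{d-1}$, so the exponent is $1/(2d+1)$.

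**4°.** Both reflexes come from one construction. Suppose that all trajectories of a class satisfy the following conditions.

(A) $|s_t|\le1$ for all $t$.

(B) For $g=1,\dots,G$ and all $t\ge0$,
$$\Big|\sum_{i=1}^{\ell_g}a_{gi}s_{t+i-1}\Big|\le\eta_g,$$
where the $a_{gi}$ are known real numbers, $A^{-1}\le|a_{gi}|\le A$, $\;2\le\ell_1\le\dots\le\ell_G$, and $\eta_1\ge\dots\ge\eta_G>0$.

(C) A number $\eta_0\ge\eta_1$ is given such that the numbers $\Lambda_g=(\eta_{g-1}/\eta_g)^{1/\ell_g}$ satisfy $\eta_0\Lambda_1\cdots\Lambda_G\ge1$.

For $\mathfrak M_r(\theta)$ take $\eta_0=\theta^{h_r}$ and the inequalities for $\Delta^j$ with $h_r<j\le r$, each of which has $j+1$ nonzero coefficients. By (3), $\Lambda_1\cdots\Lambda_G=\theta^{-h_r}$. For $\mathfrak N_p(\eta)$ take $G=1$, $\eta_1=\eta$, $\eta_0=\eta^{1/(\ell+1)}$, and the multiple of $p$ that defines $\ell(p)$, scaled by a small constant. The first halves of Theorems 1 and 2 thus follow from the next statement.

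**Theorem 3.** *Under (A)–(C) there is a reflex of accuracy $C\eta_0$ with bound $C$, where $C$ depends only on $k,A,\ell_1,\dots,\ell_G$.*

The idea is to use the fractional parts of multiples of $\sigma$ as registers. A register is made to collect, over $\ell_g$ steps, the terms of one sum in (B). The contributions of the target then cancel, and whatever the robot has added to the register becomes legible. The registers are staggered so that one of each group is legible at every moment.

**Proof.** The coordinates can be treated separately, so let $k=1$.

*Constants.* Let $\pi_g$ be the $g$-th prime. Put

$$R=\sum_g\ell_g,\qquad N=2\prod_g\ell_g,\qquad B=A^2R^2+1,\qquad M=5\prod_g(2B\pi_g).$$

Replace $\eta_0$ by $\kappa=M\eta_0$, also in the definition of $\Lambda_1$. Then $\kappa\Lambda_1\cdots\Lambda_G\ge M$. Let $K_g$ be the least of the numbers $1,\pi_g,\pi_g^2,\dots$ that is at least $\Lambda_g/(2B\pi_g)$, and let $K=\prod K_g$. The $K_g$ are pairwise coprime, and

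$$K\kappa\ge5;\qquad B/\Lambda_g<1/(2K_g)\ \text{ whenever }K_g>1.\tag{4}$$

Put $\rho=4A^3R^2\kappa$. We shall obtain the accuracy $3N\rho$. If $3N\rho>1$, the law $u=0$ suffices, so assume $3N\rho\le1$.

*Zones.* Define disjoint closed intervals $Z_n$ with centres $x_n$ as follows.

- The *far* zones, $0\le n<N$, have centre $7+5n$ and radius 2.
- The *near* zones, $N\le n<2N$, have centre $3\rho(n-N)$ and radius $\rho$. They lie in $|\sigma|<3N\rho$.

A point of $Z_n$ has *phase* $n$. The successor of $n$ is $n'=n+1$, except that $(2N-1)'=N$. In all cases $n'\equiv n+1\pmod{\ell_g}$.

*Registers.* A register is a pair $(g,b)$ with $0\le b<\ell_g$. Order the registers lexicographically and put $q_{gb}=\Lambda_g^b/\eta_{g-1}$. Then $q_{gb}\ge1/\kappa$ and $q_{gb}\eta_g\le1/\Lambda_g$. Every register after $(g,b)$ has $q\ge\Lambda_gq_{gb}$.

In phase $n$, the *stage* of this register is the number $i\in\{1,\dots,\ell_g\}$ congruent to $n+b$ modulo $\ell_g$. Its *frequency* is $\omega_{gb}(n)=q_{gb}a_{gi}$. Its *reading* at $\sigma\in Z_n$ is $\omega_{gb}(n)\sigma\bmod1$.

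Given a phase $n$, a number $\bar z$ and numbers $y_{gb}$, one can find $z$ with

$$|z-\bar z|\le AR\kappa,\qquad\|\omega_{gb}(n)z-y_{gb}\|\le A^2R/\Lambda_g\quad\text{for all }(g,b),\tag{5}$$

where $\|\cdot\|$ is the distance to the nearest integer. Indeed, start from $\bar z$ and go through the registers in order. For each one, shift the point by at most $A/q_{gb}$ so that its congruence holds exactly. The later shifts total at most $RA/(\Lambda_gq_{gb})$, which gives (5).

*The law.* The first relation in (B) can be written as

$$\Big|s_{t+1}-\sum_{1\le j<\ell_1}\beta_js_{t+1-j}\Big|\le A\kappa,\qquad|\beta_j|\le A^2.\tag{6}$$

Set $\beta_j=0$ for $j\ge\ell_1$. If $\sigma$ lies in no zone, put $u(\sigma)=x_0$. For $\sigma\in Z_n$ proceed as follows.

1. For each $g$, exactly one register $(g,b)$ is at its last stage. Multiply its reading by $K_g$ and round to a nearest integer. Let $D(\sigma)\bmod K$ be the residue congruent to this integer modulo $K_g$ for every $g$.

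2. Reduce $\kappa D(\sigma)-\beta_1\sigma$ modulo $K\kappa$ into $[-K\kappa/2,K\kappa/2)$. Let $P(\sigma)$ be the point of $[-1,1]$ nearest to the result.

3. Put $\bar u(\sigma)=x_{n'}$ if $n'<N$, and $\bar u(\sigma)=x_{n'}+P(\sigma)$ otherwise. Put
$$m_j(\sigma)=\big\lfloor(\beta_j\bar u(\sigma)-\beta_{j+1}\sigma)/\kappa\big\rfloor,\qquad j\ge1.$$

4. For each register, let $i$ be its stage in phase $n'$. Let $y_{gb}$ be $m_{\ell_g+1-i}(\sigma)/K_g$, increased by the reading of this register at $\sigma$ if $i>1$. Define $u(\sigma)$ as the point $z$ given by (5) for phase $n'$ and $\bar z=\bar u(\sigma)$.

Clearly $|u|\le5N+3$.

*Verification.* Three facts follow directly from (A) and (5).

- If $\sigma_t$ lies in no zone, then $\sigma_{t+1}\in Z_0$.
- If $\sigma_t\in Z_n$ and $n'<N$, then $\sigma_{t+1}\in Z_{n'}$.
- If $\sigma_t\in Z_n$ and $n'\ge N$, then $|\sigma_{t+1}|\le3$, so $\sigma_{t+1}$ is not in a far zone.

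We claim that after a visit to $Z_0$ every phase is followed by its successor. Suppose this holds up to time $t$, with $\sigma_t\in Z_n$. Only the case $n'\ge N$ needs proof. In this case at least $N-1\ge\ell_G$ steps have passed since the visit.

Fix $g$, write $\ell=\ell_g$, and take the register $(g,b)$ that is at its last stage at time $t$. At time $t-\ell+i$ it was at stage $i$. Denote its reading then by $y_i$ for $1\le i\le\ell$, and put $y_0=0$. By (2), (5) and step 4,

$$\Big\|y_i-y_{i-1}-\frac{m_{\ell+1-i}(\sigma_{t-\ell+i-1})}{K_g}+q_{gb}a_{gi}s_{t-\ell+i}\Big\|\le\frac{A^2R}{\Lambda_g}.$$

Sum over $i$. By (B), the terms containing $s$ total at most $1/\Lambda_g$ in modulus. Hence

$$\|y_\ell-S_t/K_g\|\le B/\Lambda_g,\qquad S_t=\sum_{1\le j<\ell_1}m_j(\sigma_{t-j}).$$

By (4), $D(\sigma_t)\equiv S_t\pmod K$.

Now substitute $s_{t+1-j}=u(\sigma_{t-j})-\sigma_{t+1-j}$ in (6). Since $|u-\bar u|\le AR\kappa$, we get

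$$|s_{t+1}-(\kappa S_t-\beta_1\sigma_t)|\le A\kappa+R(1+A^3R)\kappa\le3A^3R^2\kappa .$$

In particular $|\kappa S_t-\beta_1\sigma_t|\le2<K\kappa/2$, so the reduction in step 2 recovers this number. Thus $|P(\sigma_t)-s_{t+1}|\le3A^3R^2\kappa$, and $|\sigma_{t+1}-x_{n'}|\le\rho$. The claim is proved.

By the three facts, an arbitrary solution spends at most $N$ moments in far zones before it first lies in no zone. If that ever happens, it then passes once through the far zones and stays in the near zones forever. There are at most $2N+1$ violations. ∎

**5°.** We turn to the lower bounds. Let the class be $\mathfrak M_r(\theta)$ or $\mathfrak N_p(\eta)$, with $\theta,\eta\le1$, and put $w=r$ or $w=d$ respectively. An *excursion* is a finite sequence that begins and ends with $w$ zeros and, when continued by zeros, satisfies the inequalities of the class. Any succession of excursions also satisfies them.

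**Lemma.** *If the class admits an intelligent robot of accuracy $\varepsilon$, then there are a function $u:R^k\to R^k$ and a point $\sigma_0$ such that, for every excursion $s_1,\dots,s_n$, the solution of (2) satisfies $|\sigma_t|<\varepsilon$ for $1\le t\le n$.*

**Proof.** Start the robot with $z_0=s_0=0$. Call a moment $t\ge1$ bad if $|\sigma_t|\ge\varepsilon$ or $\tau_t\ne\tau_{t-1}$. If every finite succession of excursions could be continued by an excursion containing a bad moment, some trajectory of the class would have infinitely many bad moments. Hence some finite succession has no such continuation. Take its end as the origin of time, and substitute the tactic reached there into $u(\sigma,\tau)$. ∎

The function $u$ may be arbitrarily irregular, and the sensor is exact. We deal with both points by letting the target round the sensor. Put $\delta=2^{-r-1}\theta^r$ or $\delta=\eta/(2\sum|p_i|)$ respectively. Every sequence bounded by $\delta$ satisfies the inequalities of the class with their right sides halved. Assume $\delta\le\varepsilon\le1$.

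Let $f$ be a random sequence that also satisfies the halved inequalities and vanishes outside a fixed finite interval $J$ of moments greater than $w$. Put $s_t=0$ outside $J$. For $t\in J$ put $s_t=f_t+e_t$, choosing $e_t\in[0,\delta)^k$ successively so that $\sigma_t\in\delta\mathbb Z^k$. The result is an excursion. Hence the $\sigma_t$, $t\in J$, are random variables with finitely many values, and for $t,t+1\in J$

$$|u(\sigma_t)-\sigma_{t+1}-f_{t+1}|\le\delta,\qquad|u(\sigma_t)-f_{t+1}|\le2\varepsilon.\tag{7}$$

Below, $H$ is Shannon entropy and $[y]_\lambda=\lfloor y/\lambda\rfloor$, taken coordinatewise. Terms $O(1)$ are bounded in terms of $k$ and $r$, or of $k$ and $p$. We say that $X$ *fixes* $Y$ if, for each value of $X$, the variable $Y$ has $O(1)$ possible values. In that case, for any $W$,

$$H(X|Y,W)=H(X|W)-H(Y|W)+O(1),\qquad H(W|X)\le H(W|Y)+O(1).\tag{8}$$

We have $H(\sigma_t)\le k\log(\varepsilon/\delta)+O(1)$, and by (7) $\sigma_t$ fixes $[f_{t+1}]_\varepsilon$. Suppose that $f_{t+1}$ has density $O(1)$ and that a variable $Q$ also fixes $[f_{t+1}]_\varepsilon$. Then (8) gives

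$$H(\sigma_t|Q)\le k\log(\varepsilon/\delta)-k\log(1/\varepsilon)+O(1).\tag{9}$$

**6°. End of the proof of Theorem 1.** Suppose an intelligent robot has accuracy $\varepsilon\in[\theta^r,1]$. Take the $k$ coordinates of $f$ independent, each of the form

$$\chi(\theta t)\,\operatorname{Re}\sum_{m=1}^r\gamma_me^{\mathrm im\theta t/r}.$$

Here the $\gamma_m$ are independent and uniform in a disc about 0. The smooth cutoff $\chi$ has compact support in $(r,\infty)$, has derivatives $O(1)$ of orders $0,\dots,r$, and equals 1 on an interval as long as we please. If the radius of the disc is a small constant, then $|\Delta^jf_t|\le\theta^j/2$ for $j\le r$. All moments used below lie where $\chi(\theta t)=1$.

The numbers $\nu_m=(e^{\mathrm im\theta/r}-1)/\theta$ have modulus at most 1 and mutual distances at least $2/(\pi r)$. In each coordinate, the vector $(\theta^{-j}\Delta^jf_t)_{0\le j<r}$ is the real part of the image of $(\gamma_me^{\mathrm im\theta t/r})_m$ under the Vandermonde matrix $(\nu_m^j)$. It is therefore bounded and has density $O(1)$.

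For $\theta^r\le\lambda\le1$ put $Q_t(\lambda)=([\Delta^jf_t]_\lambda)_{0\le j<r}$. Counting its values and bounding their probabilities gives

$$H(Q_t(\lambda))=k\sum_{j=0}^{r-1}\max\{0,\log(\theta^j/\lambda)\}+O(1).\tag{10}$$

We need two further properties.

(a) $Q_t(\lambda)$ and $Q_{t+1}(\lambda)$ fix each other. This follows from $\Delta^jf_{t+1}=\Delta^jf_t+\Delta^{j+1}f_t$ and $|\Delta^rf_t|\le\lambda$.

(b) For $1\le j\le r$, the block $(\sigma_t,\dots,\sigma_{t+j})$ fixes $Q_t(\lambda)$ whenever $\lambda\ge\theta^j$. Indeed, by (7) it gives $f_{t+1},\dots,f_{t+j}$ to within $\delta$, and so gives the differences of order below $j$ at $t+1$ to within $O(\lambda)$. The remaining differences are at most $\lambda$. Now apply (a).

Let $F_n(\lambda)$ be the average of $k^{-1}H(\sigma_t,\dots,\sigma_{t+n-1}\,|\,Q_t(\lambda))$ over a long interval of values of $t$, with $F_0=0$. For $n\le r+1$ these entropies are bounded independently of the length of the interval. Take it so long that shifting it by one changes each average by at most 1.

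Apply submodularity of entropy, conditionally on $Q_t(\lambda)$, to the blocks $(\sigma_t,\dots,\sigma_{t+n-1})$ and $(\sigma_{t+1},\dots,\sigma_{t+n})$. In the terms that begin with $\sigma_{t+1}$, replace $Q_t$ by $Q_{t+1}$ using (a). Averaging gives $F_{n+1}+F_{n-1}\le2F_n+O(1)$ for $1\le n\le r$. Since $F_0=0$, it follows that

$$\frac{F_j(\lambda)}j\ge\frac{F_{j+1}(\lambda)}{j+1}-O(1),\qquad1\le j\le r.\tag{11}$$

Put $\lambda_j=\min\{\varepsilon,\theta^j\}$ and $L_j=\log(\lambda_{j-1}/\lambda_j)$. Then

$$F_{j+1}(\lambda_{j-1})=F_{j+1}(\lambda_j)+jL_j+O(1),\qquad 1\le j\le r.\tag{12}$$

This is trivial if $L_j=0$. Otherwise $\theta^j=\lambda_j<\lambda_{j-1}\le\theta^{j-1}$. By (b), the block of length $j+1$ fixes both $Q_t(\lambda_j)$ and $Q_t(\lambda_{j-1})$. By (10), their entropies differ by $kjL_j+O(1)$. So (12) follows from (8).

Combining (11) and (12), we get

$$\frac{F_j(\lambda_{j-1})}j\ge\frac{F_{j+1}(\lambda_j)}{j+1}+\frac{jL_j}{j+1}-O(1).$$

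Summing over $j=1,\dots,r$ yields $F_1(\varepsilon)\ge\sum_j jL_j/(j+1)-O(1)$. On the other hand, (a) and (9) give $F_1(\varepsilon)\le\sum_jL_j-\log(1/\varepsilon)+O(1)$. Therefore

$$\log\frac1\varepsilon\le\sum_{j=1}^r\frac{L_j}{j+1}+O(1).$$

With $\varepsilon=\theta^y$, this reads

$$y-\int_y^r\frac{dx}{\lceil x\rceil+1}\le\frac{O(1)}{\log(1/\theta)}.$$

The left side vanishes at $h_r$ and increases with slope at least 1. Hence $\varepsilon\ge2c\theta^{h_r}$ for a constant $c\in(0,1)$. For small $\theta$ the number $c\theta^{h_r}$ lies in $[\theta^r,1]$, so it cannot be the accuracy of an intelligent robot. ∎

**7°. End of the proof of Theorem 2.** Consider the $d$-dimensional space of real solutions of $\sum p_iy_{t+i}=0$. For a set $I$ of moments, let $\operatorname{rk}I$ be the rank of the functionals $y\mapsto y_i$, $i\in I$. Any $d$ consecutive functionals are independent.

The relations $\sum_{i=1}^{\ell-1}a_iy_i=0$ on this space correspond to the multiples $\sum a_i\zeta^{i-1}$ of $p$. By the minimality of $\ell$, each has a zero coefficient. A real vector space is not a finite union of proper subspaces, so there is an index $j\in\{1,\dots,\ell-1\}$ with $a_j=0$ in all of them.

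Put $I'=\{1,\dots,j-1\}$ and $I''=\{j+1,\dots,\ell-1\}$. Both sets have fewer than $d$ elements, since otherwise $\zeta^{j-1-d}p$ or $\zeta^{j-1}p$ would give a relation with $a_j\ne0$. Consequently

$$\operatorname{rk}I'+\operatorname{rk}I''=\ell-2,\qquad\operatorname{rk}(I'\cup\{j\}\cup I'')=\operatorname{rk}(I'\cup I'')+1.\tag{13}$$

Suppose an intelligent robot has accuracy $\varepsilon\in[\eta,1]$. Take the coordinates of $f$ independent, each of the form $\chi_ty_t$. Here $y$ is a solution with initial data uniform in a small cube about 0. The cutoff satisfies $0\le\chi_t\le1$ and $|\chi_{t+1}-\chi_t|\le\eta$, has finite support beyond the moment $d$, and equals 1 on a long interval.

The powers of the companion matrix of $p$ are bounded and have determinant $\pm1$. So a cube of small constant size ensures the halved inequalities, and any $d$ consecutive values of $y$ are bounded and have joint density $O(1)$. Renumber the moments so that $\chi_0=\dots=\chi_\ell=1$.

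Put $Q=([f_1]_\varepsilon,\dots,[f_d]_\varepsilon)$, $\;\varphi_I=([f_i]_\delta)_{i\in I}$ and $L=\log(\varepsilon/\delta)$. For $I\subset\{1,\dots,\ell-1\}$,

$$H(\varphi_I|Q)=kL\operatorname{rk}I+O(1).\tag{14}$$

To see this, choose a basis $I_0\subset I$ of the functionals indexed by $I$. Then $\varphi_{I_0}$ fixes $\varphi_I$ and takes $O((\varepsilon/\delta)^{k\operatorname{rk}I})$ values for each value of $Q$. This gives the upper estimate. For the lower one, complete $I_0$ to a basis of all functionals by moments from $\{1,\dots,d\}$. In these coordinates each value of $(\varphi_I,Q)$ is seen to have probability $O(\delta^{k\operatorname{rk}I}\varepsilon^{k(d-\operatorname{rk}I)})$, while $H(Q)\le kd\log(1/\varepsilon)+O(1)$.

By (7), the block $Y'=(\sigma_0,\dots,\sigma_{j-1})$ fixes $\varphi_{I'}$, the block $Y''=(\sigma_j,\dots,\sigma_{\ell-1})$ fixes $\varphi_{I''}$, and together they fix $\varphi_{\{j\}}$. Inequality (9) applies to each of $\sigma_0,\dots,\sigma_{\ell-1}$. Using (13), (14), (8) and (9), we obtain

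$$\begin{aligned}
kL&\le H(\varphi_{\{j\}}|\varphi_{I'},\varphi_{I''},Q)+O(1)\\
&\le H(Y'|\varphi_{I'},Q)+H(Y''|\varphi_{I''},Q)+O(1)\\
&=H(Y'|Q)+H(Y''|Q)-k(\ell-2)L+O(1)\\
&\le k\ell\big(L-\log(1/\varepsilon)\big)-k(\ell-2)L+O(1).
\end{aligned}$$

Thus $\ell\log(1/\varepsilon)\le L+O(1)$, that is, $\varepsilon\ge2c\eta^{1/(\ell+1)}$ for a constant $c\in(0,1)$. For small $\eta$ the number $c\eta^{1/(\ell+1)}$ lies in $[\eta,1]$, and the theorem follows. ∎

**8°.** When the recurrence itself is unknown, the tactic can be used to search for it. Let $\mathfrak N^d(\eta)$ be the union of the classes $\mathfrak N_p(\eta)$ over all real monic $p$ of degree $d$ with all roots on the unit circle.

**Theorem 4.** *There are positive $c,C,\bar\eta$, depending only on $d$ and $k$, such that for $0<\eta\le\bar\eta$ the class $\mathfrak N^d(\eta)$ admits an intelligent robot of accuracy $C\eta^{1/(2d+1)}$ and none of accuracy $c\eta^{1/(2d+1)}$.*

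**Proof.** The second assertion follows from Theorem 2 for $\zeta^d-1$.

For each $p$, choose a multiplier $\tilde p$ of degree $d-1$ such that $p\tilde p$ has $2d$ nonzero coefficients and the moduli of the coefficients of $\tilde p$ sum to $1/2$. The same multiplier serves in a neighbourhood of $p$. The set of polynomials $p$ is compact, so the multipliers can be chosen with one constant $A$ in (B) for all $p$.

Take a finite $\eta$-net of this set in the norm $\sum|p_i|$. Every trajectory of $\mathfrak N^d(\eta)$ lies in $\mathfrak N_p(2\eta)$ for some $p$ in the net, and so satisfies (B) for $p\tilde p$ with $\eta_1=\eta$. Theorem 3 supplies a finite list of reflexes with common accuracy $\varepsilon=C\eta^{1/(2d+1)}$ and common bound $C$, which we take to be an integer. Each trajectory is served by at least one of them, from any starting moment and state.

Let $\tau_t$ count the violations of $|\sigma|<\varepsilon$ at the moments $1,\dots,t$, and pass to the next reflex of the list after every $C+1$ violations. A reflex that serves the trajectory is never abandoned. Hence $\tau_t$ is bounded and eventually constant, and from then on there are no violations. ∎

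We have not determined whether a single reflex can attain the accuracy of Theorem 4.

## CITED LITERATURE

1. V. A. Yakubovich, On the theory of adaptive systems, *Dokl. Akad. Nauk SSSR*, **182**, No. 3, 518 (1968).
2. B. A. Francis, W. M. Wonham, The internal model principle of control theory, *Automatica*, **12**, 457 (1976).
3. W.-C. Su, S. V. Drakunov, Ü. Özgüner, An $O(T^2)$ boundary layer in sliding mode for sampled-data systems, *IEEE Trans. Automat. Control*, **45**, 482 (2000).
4. H. S. Witsenhausen, A counterexample in stochastic optimum control, *SIAM J. Control*, **6**, 131 (1968).
5. G. M. Lipsa, N. C. Martins, Optimal memoryless control in Gaussian noise: a simple counterexample, *Automatica*, **47**, 552 (2011).
6. S. Y. Park, A. Sahai, An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem: Part I, arXiv:1308.5044 (2013).
7. G. A. Di Luna, P. Flocchini, N. Santoro, G. Viglietta, TuringMobile: a Turing machine of oblivious mobile robots with limited visibility and its applications, in: *Proc. DISC*, 2018.
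8. A. Bhandari, F. Krahmer, R. Raskar, On unlimited sampling, in: *Proc. SampTA*, 2017.
9. L. Blum, M. Blum, Toward a mathematical theory of inductive inference, *Information and Control*, **28**, 125 (1975).
10. T. S. Han, Nonnegative entropy measures of multivariate symmetric correlations, *Information and Control*, **36**, 133 (1978).
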